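\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmd}{MMD}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PX}{\mathbb{P}_X}
\newcommand{\PY}{\mathbb{P}_Y}
\newcommand{\tp}{^\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\dH}{\dot{\mathbf{H}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact minibatch sizes for optimizing the MMD power criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernels for two-sample tests are commonly chosen by maximizing, on minibatches,
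an estimate of the squared maximum mean discrepancy (MMD) divided by its standard deviation.
\citet{sd} removed all bias from the variance estimate, but \citet{ds} showed that the ratio has no unbiased estimator.
Bias would be harmless if it left the best kernel on top.
We determine exactly when this can be arranged.
To select among any $K$ kernels by maximizing the mean of a minibatch score,
$3K+1$ samples from each distribution are necessary and sufficient.
To come within a finite factor of the best criterion value, the answer is $2K+2$;
for the asymptotic form of the criterion it is again $3K+1$.
The lower bounds cover all scores, and hold for Gaussian kernels.
In contrast, a positive multiple of the criterion's gradient has an unbiased quadratic-time estimator for minibatches of size five,
and five is the minimum.
\end{abstract}

We recall only the definitions we need;
\citet{gretton} introduce the MMD, and \citet{opt-mmd,liu,wei} discuss choosing its kernel.

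Let $k$ be a positive semidefinite kernel, and let $U_i = (X_i, Y_i)$ be independent draws from $\PX \times \PY$. Put
\[
  h_{ij} := k(X_i, X_j) + k(Y_i, Y_j) - k(X_i, Y_j) - k(X_j, Y_i),
  \qquad
  M := \E h_{12} = \mmd^2(\PX, \PY)
.\]
A test with $m$ samples uses the $U$-statistic $\hat M = \frac{1}{m(m-1)} \sum_{i \ne j} h_{ij}$.
Its variance \citep{hoeffding} is $V_m = a \zeta_1 + b \zeta_2$, where
\[
  a := \frac{4(m-2)}{m(m-1)}, \qquad
  b := \frac{2}{m(m-1)}, \qquad
  \zeta_1 := \E[h_{12} h_{13}] - M^2, \qquad
  \zeta_2 := \E[h_{12}^2] - M^2
,\]
and $0 \le 2 \zeta_1 \le \zeta_2$. It will be convenient to write
\begin{equation} \label{eq:W}
  V_m = W - (a+b) M^2,
  \qquad
  W := a \E[h_{12} h_{13}] + b \E[h_{12}^2]
.\end{equation}
The \emph{power criterion} is $J_m := M / \sqrt{V_m}$.
We also allow $m = \infty$, meaning $(a,b) = (1,0)$.
Then $J_\infty = \lim_m 2 J_m / \sqrt m$ is, up to a constant, the criterion of \citet{liu}.
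Throughout, we consider distributions for which $\E k(X,X)$ and $\E k(Y,Y)$ are finite and $V_m > 0$, for each kernel in question.

Fix kernels $k_1, \dots, k_K$, with $K \ge 2$.
An \emph{objective of size $n$} is a list of integrable statistics $L_1, \dots, L_K$ of a minibatch $U_1, \dots, U_n$.
It \emph{selects} each index $j$ that maximizes $F_j := \E L_j$; these are the outcomes of training on unlimited fresh minibatches.
Usually $L_j$ is an MMD estimate for $k_j$ divided by the root of a regularized variance estimate.
We allow it to be randomized, and to depend in any way on the raw minibatch, on all $K$ kernels, and on $m$.
The objective has \emph{ratio} $\rho$ if, for all $\PX, \PY$, every selected $j$ satisfies
\[
  \max_l J_m(k_l) \le \rho \, J_m(k_j)
.\]
Let $\rho_m(n,K)$ be the infimum of the $\rho$ for which every family of $K$ kernels has an objective of size $n$ and ratio $\rho$,
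with $\inf \emptyset = \infty$.
Our main result, Theorem~\ref{thm:main}, is the following table.
\begin{center}
\begin{tabular}{l|ccc}
  $\rho_m(n,K)$ & $n \le 2K+1$ & $2K+2 \le n \le 3K$ & $n \ge 3K+1$ \\ \hline
  $m = 2$ & $\infty$ & $1$ & $1$ \\
  $3 \le m < \infty$ & $\infty$ & in $(1, \sqrt{m-1}\,]$, tending to $\infty$ with $m$ & $1$ \\
  $m = \infty$ & $\infty$ & $\infty$ & $1$
\end{tabular}
\end{center}
Section~\ref{sec:expressions} gives the upper bounds and sets up two examples.
Section~\ref{sec:lower} derives the lower bounds, and shows that the failure affects the actual power of the test.
Section~\ref{sec:direction} then derives the estimator \eqref{eq:final-est}, whose mean points exactly along the gradient of $J_m$.

The closest earlier result is Proposition~1 of \citet{ds}, that $J_m$ has no unbiased estimator.
Their proof, following \citet{binkowski}, uses the classical fact that the mean of a statistic is a polynomial in the distribution \citep{halmos}.
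So does ours.
Their result leaves open estimators whose mean is increasing in $J_m$, or is within a constant factor of it;
Corollary~\ref{cor:gram} excludes both.
\citet{liu} prove uniform convergence of a regularized ratio as $n \to \infty$, given a lower bound on the variance, which we do not impose.
Our objectives are multi-observation losses in the sense of \citet{cfmw}.
They characterize exact selection from a finite set through Voronoi diagrams,
and bound the number of observations needed for real-valued properties through the degrees of their level sets.
Lemma~\ref{lem:conic} is an instance of that idea.
Here, however, the boundary between any two kernels has degree at most seven, whatever $K$ is.
To get bounds that grow with $K$ and survive approximation, we use leading forms of polynomials,
a standard tool in algebra \citep[Chapter~1]{sturmfels}.

Note that the table describes the worst family of $K$ kernels, and procedures that maximize one averaged score per kernel.
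It does not restrict procedures with additional state, such as separate running averages of $M$ and $V_m$.
One can also optimize an amplitude $\lambda$ along with the kernel,
since $\max_{\lambda} (2 \lambda M - \lambda^2 W) = M^2 / W$ and the bracket has an unbiased estimator with $n = 3$.
This device is used for ratios of expectations by \citet{cfmw}, and a similar one for witness functions by \citet{kubler}.

\section{Expressions for the criterion} \label{sec:expressions}

We write $M_l$ and $W_l$ for the quantities belonging to $k_l$,
and $(n)_i := n (n-1) \cdots (n-i+1)$.

\subsection{Upper bounds} \label{sec:upper}

By \eqref{eq:W}, $M^2 / W = J_m^2 / (1 + (a+b) J_m^2)$, which is strictly increasing in $J_m \ge 0$.
Every $W_j$ is positive, so
\[
  F_l := M_l^2 \prod_{j \ne l} W_j = \frac{M_l^2}{W_l} \prod_{j} W_j
\]
orders the kernels exactly as $J_m$ does.
Estimate $M_l^2$ by $h_{12} h_{34}$, and each $W_j$ by a copy of $a h_{12} h_{13} + b h_{12}^2$, using disjoint parts of the minibatch.
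The product is unbiased for $F_l$, and uses $4 + 3(K-1)$ pairs. Thus
\begin{equation} \label{eq:upper-exact}
  \rho_m(n,K) = 1 \qquad \text{for } n \ge 3K+1, \quad 2 \le m \le \infty
.\end{equation}

When $m = 2$ we have $a = 0$, so $4 + 2(K-1)$ pairs suffice.
For any finite $m$, the inequality $0 \le 2\zeta_1 \le \zeta_2 = V_2$ gives $b V_2 \le V_m \le (m-1) b V_2$.
A maximizer of $J_2$ therefore maximizes $J_m$ to within a factor $\sqrt{m-1}$, and
\begin{equation} \label{eq:upper-approx}
  \rho_m(n,K) \le \sqrt{m-1} \qquad \text{for } n \ge 2K+2, \quad 2 \le m < \infty
.\end{equation}

\subsection{Two examples} \label{sec:examples}

Both examples are problems of feature selection.
The data lie in a Euclidean space with $K$ blocks of coordinates,
$e_{l,0}, e_{l,1}, \dots$ are the basis vectors of block $l$,
and $k_l$ is the linear kernel on that block.
We always take $\PY$ to be the point mass at the origin.
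If block $l$ of $X$ has mean $\mu$ and uncentered second moment matrix $S$, then
\begin{equation} \label{eq:linear}
  M_l = \norm{\mu}^2, \qquad W_l = a \, \mu\tp S \mu + b \norm{S}_F^2
.\end{equation}
Each block has three positive parameters $z_l = (x_l, y_l, w_l)$, with $\sum_l (x_l + y_l) < 1$, and we put $z = (z_1, \dots, z_K)$.
The distribution $\PX$ gives mass $x_l$ to $e_{l,0}$ and mass $1 - \sum_l (x_l + y_l)$ to the origin.
The examples differ in where the masses $y_l$ go.

\paragraph{Example A.}
Each block has dimension $d+1$, and $N_l := y_l / w_l$ is required to be an integer no larger than $d$.
Choose a set $\mathcal A_l \subseteq \{1, \dots, d\}$ of size $N_l$,
and give mass $w_l / 2$ to each point $\pm e_{l,i}$ with $i \in \mathcal A_l$.
Whichever sets are chosen,
\begin{equation} \label{eq:A}
  M_l = x_l^2, \qquad W_l = a x_l^3 + b (x_l^2 + y_l w_l)
.\end{equation}

\paragraph{Example B.}
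Each block has dimension two, and we require $w_l < y_l$.
Give mass $(y_l \pm w_l)/2$ to $\pm e_{l,1}$. Then
\begin{equation} \label{eq:B}
  M_l = x_l^2 + w_l^2, \qquad W_l = a (x_l^3 + y_l w_l^2) + b (x_l^2 + y_l^2)
.\end{equation}

In Example B, the probability of each minibatch is a product of $n$ affine functions of $z$.
So for any objective of size $n$, each $F_j$ is a polynomial in $z$ of total degree at most $n$.

The same is true in Example A after averaging $F_j$ over independent, uniformly random sets $\mathcal A_l$.
Indeed, suppose that $\nu$ points of a given minibatch lie in $\{\pm e_{l,1}, \dots, \pm e_{l,d}\}$, on $i \le \nu$ distinct axes.
Their contribution to the averaged probability of that minibatch is the factor
\[
  \Big( \frac{w_l}{2} \Big)^{\nu} \frac{(N_l)_i}{(d)_i}
  = \frac{w_l^{\nu - i}}{2^\nu (d)_i} \prod_{s=0}^{i-1} (y_l - s w_l)
,\]
which is a polynomial of degree $\nu$. Each point at the origin or at some $e_{l,0}$ contributes an affine factor.

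Finally, replace $k_l$ by the Gaussian kernel $\exp(-\norm{u - u'}^2 / (2\sigma^2))$ on block $l$.
As $\sigma \to \infty$, $\sigma^2 h_{12}$ converges pointwise to its value for the linear kernel.
Since $J_m$ is unchanged by scaling $h$, it too converges to its linear value on each of our finitely supported instances.
Thus any finite collection of strict inequalities between criterion values carries over to Gaussian kernels,
which have unit bandwidth once the data are divided by $\sigma$.

\section{Lower bounds for objectives} \label{sec:lower}

\subsection{Polynomial lemmas} \label{sec:lemmas}

In suitable limits, the squared criterion will be proportional to
\[
  r_l := \frac{x_l^4}{y_l w_l^q}
,\]
with $q = 1$ in Example A and $q = 2$ in Example B.
Let $\gamma := (4, -1, -q)$ be the exponent vector of this ratio.
In this subsection we assume that
\begin{equation} \label{eq:small-n}
  n < (1+q) K + 3 - q
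,\end{equation}
that is, $n \le 2K+1$ if $q = 1$, and $n \le 3K$ if $q = 2$.
The idea is that a score must spend $1+q$ degrees on each denominator it takes into account.
Under \eqref{eq:small-n}, its leading part has to ignore one kernel altogether.

Let $\cF$ be the space of tuples $F = (F_1, \dots, F_K)$ of real polynomials in $z$, of degree at most $n$, with $\sum_j F_j = 0$.
Given $\omega = (\omega_1, \dots, \omega_K) \in (\R^3)^K$, the \emph{weight} of a monomial $z^\beta$ is $\inner{\omega}{\beta}$.
For $F \ne 0$, let $\lambda$ be the largest weight that occurs in any component.
The \emph{leading part} $G$ of $F$ keeps just the terms of weight $\lambda$, so that
\begin{equation} \label{eq:leading}
  G(z) = \lim_{t \to \infty} t^{-\lambda} F(t^\omega z)
,\end{equation}
where $t^\omega z$ multiplies each coordinate by $t$ raised to its weight.
We define the leading part of a single polynomial in the same way.

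Call $\omega$ \emph{generic} if two monomials of degree at most $n$ have equal weight only when their exponents differ by
$(i_1 \gamma, \dots, i_K \gamma)$ for some integers $i_l$.
For every $c \in \R$, generic weights are dense in
\[
  \Omega_c := \{ \omega : \inner{\omega_l}{\gamma} = c \text{ for all } l \}
.\]
To see this, note that an integer vector orthogonal to $\Omega_0$ has the form $(i_1 \gamma, \dots, i_K \gamma)$,
with integer $i_l$ because $\gamma$ has an entry $-1$.
Each of the finitely many other differences of exponents rules out only a proper affine subspace of $\Omega_c$.

\begin{lemma} \label{lem:leading}
If $F \in \cF$ is nonzero and $\omega$ is generic, the leading part of $F$ has the form $G(z) = z^\beta \Psi(r_1, \dots, r_K)$.
Here $\Psi$ is a nonzero tuple of polynomials summing to zero,
and there is an index $l$ such that no component of $\Psi$ depends on $r_l$.
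\end{lemma}
\begin{proof}
By genericity, we can write the exponents occurring in $G$ as $\beta + (i_1 \gamma, \dots, i_K \gamma)$,
choosing $\beta$ so that, for each $l$, the smallest $i_l$ that occurs is zero.
This gives the stated form.
Each block $\beta_l$ is then a block of an exponent that occurs, and so has nonnegative entries.

If $\Psi$ depends on $r_l$, then $\beta_l + i \gamma$ also has nonnegative entries for some $i \ge 1$.
The last two entries of $\beta_l$ must then be at least $1$ and $q$.
The entries of $\gamma$ sum to $3 - q > 0$.
So if $\Psi$ depended on every $r_l$, any nonconstant term of $\Psi$ would give a term of $G$ with degree at least $(1+q)K + 3 - q$,
contrary to \eqref{eq:small-n}.
\end{proof}

Consider a set $Z$ of points $z$ with positive coordinates, each with a label $\ell(z) \in \{1, \dots, K\}$.
We call $Z$ an \emph{obstruction} if the only $F \in \cF$ satisfying
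\begin{equation} \label{eq:respects}
  F_{\ell(z)}(z) \ge F_j(z) \qquad \text{for all } z \in Z \text{ and all } j
\end{equation}
is $F = 0$.

An open obstruction with locally constant labels contains a finite obstruction whose points are rational.
Indeed, each $F$ on the unit sphere of the finite-dimensional space $\cF$ violates \eqref{eq:respects} at some point,
and hence at a rational one.
The same point serves for all nearby $F$, and the sphere is compact.

\begin{lemma} \label{lem:levels}
Let $I_0 < I_1 < I_2$ be disjoint nonempty open intervals in $(0, \infty)$.
Let $Z$ consist of the positive $z$ for which every $r_l$ lies in one of these intervals,
and exactly one, $r_{\ell(z)}$, lies in the highest occupied interval.
Then $Z$ is an obstruction.
\end{lemma}
\begin{proof}
Suppose that $F \ne 0$ satisfies \eqref{eq:respects}, and take a generic $\omega \in \Omega_0$.
The map $z \mapsto t^\omega z$ preserves every $r_l$, so by \eqref{eq:leading} the leading part $G$ also satisfies \eqref{eq:respects}.
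Take $\Psi$ and $l$ from Lemma~\ref{lem:leading}, and let $j \ne l$.

Fix any $r_j \in I_1$, and any $r_i \in I_0$ for $i \notin \{j, l\}$.
Choosing $r_l \in I_2$ shows that $\Psi_l \ge \Psi_j$.
Choosing $r_l \in I_0$ shows that $\Psi_j \ge \Psi_l$.
Neither value depends on $r_l$, so $\Psi_j = \Psi_l$ on a nonempty open set, and hence identically.
All components of $\Psi$ are thus equal. As they sum to zero, $\Psi = 0$, a contradiction.
\end{proof}

\begin{lemma} \label{lem:select}
Let $Z$ be a finite obstruction.
Suppose that, after a fixed positive rescaling of the coordinates, each $z \in Z$ is a valid parameter for Example A, with a common $d$.
Then every objective of size $n$ selects an index other than $\ell(z)$ on one of the resulting instances.
The same holds for Example B.
\end{lemma}
\begin{proof}
There is nothing to prove unless $\ell(z)$ is selected on every instance.
In that case the polynomials of Section~\ref{sec:examples}, written in the unscaled coordinates, satisfy \eqref{eq:respects}.
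Subtracting their average over $j$ gives an element of $\cF$, so they are all equal.
Thus the nonnegative differences $F_{\ell(z)} - F_j$ are zero in Example B.
In Example A they average to zero over the sets $\mathcal A_l$, so again they are zero.
The objective therefore ties all $K$ kernels on every instance, and selects them all.
\end{proof}

The proof also shows that our convention about ties is unimportant:
unless an objective ties all the kernels on all these instances, it somewhere gives $\ell(z)$ a strictly lower score than another index.

The last lemma does not involve \eqref{eq:small-n}.

\begin{lemma} \label{lem:conic}
Let $f_1, f_2, g_1, g_2, \kappa$ be real polynomials in a vector of variables $u$,
with $f_1, f_2$ nonzero and coprime and $\kappa \ne 0$. Put
\[
  D := f_1 \cdot (y + g_1)^2 - f_2 \cdot (y' + g_2)^2 + \kappa \in \R[u, y, y']
.\]
Suppose a polynomial $E$ satisfies $E D \ge 0$ near a point where $D = 0$ and $\partial D / \partial y \ne 0$.
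Then $D$ divides $E$.
\end{lemma}
\begin{proof}
Over the field $\R(u)$, the homogenization of $D$ is a quadratic form of rank three, so $D$ is not a product of two linear factors.
Its coefficients in $\R[u]$ include $f_1$ and $-f_2$, so they have no common factor.
By Gauss's lemma, $D$ is irreducible in $\R[u,y,y']$.

Near the given point, $\{D = 0\}$ is a graph over an open set of values of $(u, y')$, and $D$ changes sign across it.
Hence $E$ vanishes on this graph.
If $D$ did not divide $E$, the two would be coprime in $\R(u,y')[y]$, again by Gauss's lemma.
Clearing denominators in B\'ezout's identity would give a nonzero polynomial in $(u, y')$ alone that is a polynomial combination of $D$ and $E$.
It would vanish on an open set, which is impossible.
\end{proof}

\subsection{Approximate selection} \label{sec:approx}

Fix $C > 1$.
Choose the intervals of Lemma~\ref{lem:levels} so that numbers in different intervals differ by a factor of more than $C^2$.
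Passing to a finite rational obstruction $Z$, we have $r_{\ell(z)} > C^2 r_j$ for all $z \in Z$ and $j \ne \ell(z)$.

First let $n \le 2K+1$, $q = 1$, and $m < \infty$.
Use Example A with parameters $(t^2 x_l, \, t y_l, \, t^2 w_l)$.
Let $t \to 0$ along values for which all the numbers $y_l / (t w_l)$, $z \in Z$, are integers, and let $d$ be the largest of them.
By \eqref{eq:W} and \eqref{eq:A},
\[
  J_m(k_l)^2
  = \frac{t^8 x_l^4}{b t^3 y_l w_l + O(t^4)}
  = \frac{t^5}{b} \, r_l \, (1 + O(t))
.\]
For small enough $t$, then, $J_m(k_{\ell(z)}) > C J_m(k_j)$ on every instance and for all $j \ne \ell(z)$.
None of our choices depended on the objective.
By Lemma~\ref{lem:select}, no objective of size $n$ for this family has ratio $C$. Therefore
\begin{equation} \label{eq:lower-A}
  \rho_m(n,K) = \infty \qquad \text{for } n \le 2K+1, \quad 2 \le m < \infty
.\end{equation}

Next let $n \le 3K$ and $q = 2$.
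Use Example B with parameters $(t^4 x_l, \, t y_l, \, t^5 w_l)$, which are valid for small $t$.
By \eqref{eq:W} and \eqref{eq:B},
\[
  J_\infty(k_l)^2
  = \frac{t^{16} x_l^4 + O(t^{18})}{t^{11} y_l w_l^2 + O(t^{12})}
  = t^5 \, r_l \, (1 + O(t))
.\]
Fix $t$ small enough that $J_\infty(k_{\ell(z)}) > C J_\infty(k_j)$ for all $z \in Z$ and $j \ne \ell(z)$.
Since $2 J_m / \sqrt m \to J_\infty$, these finitely many inequalities also hold for $J_m$ once $m$ is large.
Lemma~\ref{lem:select} now gives
\begin{equation} \label{eq:lower-B}
  \rho_\infty(n,K) = \infty
  \quad \text{and} \quad
  \lim_{m \to \infty} \rho_m(n,K) = \infty
  \qquad \text{for } n \le 3K
.\end{equation}

\subsection{Exact selection} \label{sec:exact}

It remains to treat each fixed $m$ with $3 \le m < \infty$, so that $a, b > 0$.
Let $n \le 3K$ and $q = 2$.
Let $Z$ be the open set of parameters of Example B at which $J_m$ has a unique maximizer, labeled by that maximizer.
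We will show that $Z$ is an obstruction.
Suppose, to the contrary, that a nonzero $F \in \cF$ satisfies \eqref{eq:respects}.

For $i \ne j$, the polynomial $D_{ij} := M_i^2 W_j - M_j^2 W_i$ has the sign of $J_m(k_i) - J_m(k_j)$.
Completing the square in \eqref{eq:B},
\[
  W_l = b \Big( y_l + \frac{a w_l^2}{2b} \Big)^2 + R_l,
  \qquad
  R_l := a x_l^3 + b x_l^2 - \frac{a^2 w_l^4}{4b}
.\]
So $D_{ij}$ has the form in Lemma~\ref{lem:conic}, with $(y, y') = (y_j, y_i)$.
The polynomials $f_1 = b M_i^2$ and $f_2 = b M_j^2$ involve disjoint variables, and so are coprime.
The remainder $\kappa = M_i^2 R_j - M_j^2 R_i$ is nonzero, as it contains the term $b x_i^4 x_j^2$.

Take a parameter with $z_i = z_j$ at which all other kernels have strictly smaller criterion.
This is possible because $J_m(k_l) \to 0$ as $x_l, w_l \to 0$ with $y_l$ fixed.
At this point $D_{ij} = 0$ and $\partial D_{ij} / \partial y_j = M_i^2 (a w_j^2 + 2 b y_j) > 0$.
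Near it, \eqref{eq:respects} gives $(F_i - F_j) D_{ij} \ge 0$.
Hence $D_{ij}$ divides $F_i - F_j$.

Divisibility is an identity between polynomials, so we may now use weights that lead outside the range of valid probabilities.
Take a generic $\omega \in \Omega_5$ with every $\omega_l$ close to $(6, 9, 5)$.
The leading part of $M_l^2$ is $x_l^4$.
That of $W_l$ is $a y_l w_l^2$, whose weight is near $19$, while the other terms have weights near $18$, $12$ and $18$.
Since $r_i$ and $r_j$ both have weight $5$, the leading part of $D_{ij}$ is
\[
  a \big( x_i^4 y_j w_j^2 - x_j^4 y_i w_i^2 \big) = a \, y_i w_i^2 \, y_j w_j^2 \, (r_i - r_j)
.\]
Let $G = z^\beta \Psi$ be the leading part of $F$.
Then $G_i - G_j$ is either zero or the leading part of $F_i - F_j$,
and the leading part of a product is the product of the leading parts.
It follows that $\Psi_i(r) = \Psi_j(r)$ at every positive $r$ with $r_i = r_j$.

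By Lemma~\ref{lem:leading}, $\Psi$ does not depend on some $r_l$.
We can thus replace $r_l$ by $r_j$ without changing $\Psi$, which shows that $\Psi_l = \Psi_j$ for every $j$.
This forces $\Psi = 0$, a contradiction.

So $Z$ contains a finite obstruction.
On this finite set, the best criterion value exceeds all the others by a factor bounded away from one.
By Lemma~\ref{lem:select},
\begin{equation} \label{eq:lower-exact}
  \rho_m(n,K) > 1 \qquad \text{for } n \le 3K, \quad 3 \le m < \infty
.\end{equation}

\subsection{Final minibatch sizes}

Each lower bound above rests on finitely many strict inequalities between criterion values.
As explained in Section~\ref{sec:examples}, it therefore carries over to Gaussian kernels.
Collecting \eqref{eq:upper-exact}, \eqref{eq:upper-approx} and \eqref{eq:lower-A}--\eqref{eq:lower-exact}, we have proved the following.

\begin{theorem} \label{thm:main}
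Let $K \ge 2$.
\begin{enumerate}
\item For $2 \le m < \infty$, $\rho_m(n,K)$ is finite if and only if $n \ge 2K+2$. It is then at most $\sqrt{m-1}$.
\item For $3 \le m \le \infty$, $\rho_m(n,K) = 1$ if and only if $n \ge 3K+1$.
\item If $n \le 3K$, then $\rho_\infty(n,K) = \infty$, and $\rho_m(n,K) \to \infty$ as $m \to \infty$.
\end{enumerate}
The lower bounds hold even when $\PY$ is known, $\PX$ is finitely supported,
and the kernels are unit-bandwidth Gaussians on disjoint blocks of coordinates.
\end{theorem}

In practice, the score of a kernel is a fixed function $T$ of its own $2n \times 2n$ Gram matrix on the minibatch.
Such a $T$ defines an objective for every family.
Apply the theorem with $K = n+1$, and keep only the best kernel and a badly selected one.
This shows that for scores of this kind, no minibatch size is enough for even two kernels.

\begin{corollary} \label{cor:gram}
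Fix $n \ge 1$, $2 \le m \le \infty$, $C > 1$, and a real-valued function $T$ of the Gram matrix.
There are finitely supported $\PX, \PY$, and Gaussian kernels $k, k'$ on two blocks of coordinates, such that
\[
  J_m(k) > C \, J_m(k') > 0
  \qquad \text{but} \qquad
  \E T(k') \ge \E T(k)
.\]
In particular, $\E T$ cannot be a strictly increasing function of $J_m$, nor lie within a constant factor of $J_m$.
\end{corollary}

This covers the ratios built from the unbiased variance estimator of \citet{sd} and from the biased one of \citet{liu},
with any clipping, regularization or bias correction.

\subsection{Loss of test power}

Since $J_m$ is only a proxy for power, we should check that these wrong selections lead to worse tests.
Consider the level-$\alpha$ test that rejects when $\hat M$ exceeds the $(1-\alpha)$-quantile of its conditional distribution
under independent fair swaps of $X_i$ with $Y_i$.
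Such swaps replace $h_{ij}$ by $\epsilon_i \epsilon_j h_{ij}$, for random signs $\epsilon_i$.

Let $n \le 2K+1$ and $q = 1$, and fix $0 < \eta < (1-\alpha)/2$.
With $\Phi$ the standard normal distribution function,
\[
  \pi(r) := \Phi\big( \sqrt{r/2} - \Phi^{-1}(1-\alpha) \big)
\]
increases continuously from $\alpha$ to $1$ on $(0,\infty)$.
We can therefore choose the intervals of Lemma~\ref{lem:levels} so that
values of $\pi$ on different intervals differ by more than $(1-\alpha)/2 - \eta$.
Take a finite rational obstruction $Z$, and use Example A with parameters
\[
  (x_l', y_l', w_l') := (t^{3/4} m^{-1/2} x_l, \; t y_l, \; t^2 w_l)
,\]
where $t$ is small and, as before, makes each $N_l = y_l' / w_l'$ an integer.

Fix a block and drop its subscript.
Let $S_i$ and $Q_i$ be the sum and the sum of squares of its $i$th coordinate over $X_1, \dots, X_m$. Then
\[
  m \hat M = \frac{S_0^2 - Q_0}{m-1} + \sum_{i \in \mathcal A} \frac{S_i^2 - Q_i}{m-1}
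.\]
Let $m \to \infty$ with $t$ fixed.
The variable $S_0 = Q_0$ is binomial with mean $m x' \to \infty$, so the first term converges in probability to $t^{3/2} x^2$.
By the central limit theorem, the sum converges in distribution to $w' (\chi_N^2 - N)$.

After the random swaps, the first term has conditional mean absolute value at most $2 Q_0 / (m-1)$, which tends to zero in probability.
Given the data, the other $S_i$ are independent sums of $Q_i$ random signs, and $Q_i / m \to w'$ in probability.
So the threshold for $m \hat M$ converges in probability to the $(1-\alpha)$-quantile of $w' (\chi_N^2 - N)$.
Writing $c_{N,\alpha}$ for the $(1-\alpha)$-quantile of $\chi_N^2$, and using $w' \sqrt{2N} = t^{3/2} \sqrt{2 y w}$, the power tends to
\[
  \Pr\big( \chi_N^2 + t^{3/2} x^2 / w' > c_{N,\alpha} \big)
  = \Pr\big( \chi_N^2 + \sqrt{2N} \sqrt{r/2} > c_{N,\alpha} \big)
.\]
As $t \to 0$ we have $N \to \infty$, and this probability tends to $\pi(r)$.
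Since $Z$ is finite, we can fix $t$, and with it the kernels, so that for all large $m$
the power of $k_{\ell(z)}$ exceeds that of every other kernel by more than $(1-\alpha)/2 - \eta$, on every instance.
Lemma~\ref{lem:select} then gives the following.

\begin{theorem} \label{thm:power}
Let $K \ge 2$, $n \le 2K+1$, $\alpha \in (0,1)$ and $\eta > 0$.
There are $K$ linear kernels and an $m_0$ with the following property.
For every $m \ge m_0$ and every objective of size $n$, which may depend on $m$ and $\alpha$,
there are distributions on which the objective selects a kernel
whose $m$-sample test has power at least $(1-\alpha)/2 - \eta$ below that of the best kernel.
\end{theorem}

The constant $(1-\alpha)/2$ is the largest possible when power is measured by $\Phi(J_m - \Phi^{-1}(1-\alpha))$,
which is its limiting form in this example.
Indeed, $M^2 - \tau^2 V_m$ has an unbiased estimator with $n = 4$.
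As an objective, this selects only kernels with $J_m \ge \tau$ whenever one exists,
and we can place $\tau$ where the power is $(1+\alpha)/2$.
Because we used compactness, our proofs give neither an explicit $m_0$ nor a rate of growth in \eqref{eq:lower-B}.

\section{Estimators of the ascent direction} \label{sec:direction}

A gradient method only needs an update with the right mean direction, and the update need not be the gradient of a score.
We now find the minibatch size required for this.

Let $3 \le m < \infty$, and let $k_\theta$ be continuously differentiable in a parameter $\theta$.
A dot denotes the derivative in one coordinate of $\theta$.
We assume that $k_\theta$ and $\dot k_\theta$ are bounded, locally uniformly in $\theta$, so that we can differentiate under expectations.

\subsection{Population expression}

Define $\Gamma := V_m^{3/2} \dot J_m = V_m \dot M - \frac12 M \dot V_m$.
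The factor $V_m^{3/2}$ is the same for all coordinates of $\theta$,
so the vector of these quantities is a positive multiple of $\nabla_\theta J_m$.
On substituting \eqref{eq:W}, the terms in $M^2 \dot M$ cancel, leaving
\begin{equation} \label{eq:Gamma}
  \Gamma
  = W \dot M - \tfrac12 M \dot W
  = a \E\big[ h_{12} h_{13} \dot h_{45} - h_{12} \dot h_{13} h_{45} \big]
  + b \E\big[ h_{12}^2 \dot h_{34} - h_{12} \dot h_{12} h_{34} \big]
.\end{equation}
Averaging these products over distinct indices gives an unbiased estimator as soon as $n \ge 5$.

\subsection{Sums over distinct indices}

We evaluate the averages by inclusion--exclusion, as \citet{sd} did for products of two kernel values.
Let $A, B, C$ be symmetric $n \times n$ matrices with zero diagonals.
Write $p_A := A \one$ and $s_A := \one\tp A \one$, and let $\circ$ be the entrywise product.
For any set $I$ of indices,
\[
  \sum_{i, j \notin I} C_{ij} = s_C - 2 \sum_{i \in I} (p_C)_i + \sum_{i, j \in I} C_{ij}
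.\]
Taking $I = \{i_1, i_2\}$ gives
\begin{align*}
  T_4(A,B,C)
  &:= \sum_{i_1, \dots, i_4 \text{ distinct}} A_{i_1 i_2} B_{i_1 i_2} C_{i_3 i_4}
\\&= s_C \inner{A}{B}_F - 4 \, p_C\tp (A \circ B) \one + 2 \, \one\tp (A \circ B \circ C) \one
.\end{align*}
Taking $I = \{i_1, i_2, i_3\}$ gives
\begin{align*}
  T_5(A,B,C)
  &:= \sum_{i_1, \dots, i_5 \text{ distinct}} A_{i_1 i_2} B_{i_1 i_3} C_{i_4 i_5}
\\&= \sum_i \sum_{j \ne l} A_{ij} B_{il}
     \Big[ s_C - 2 \big( (p_C)_i + (p_C)_j + (p_C)_l \big) + 2 \big( C_{ij} + C_{il} + C_{jl} \big) \Big]
\\&= s_C \big( p_A\tp p_B - \inner{A}{B}_F \big) - 2 \, p_B\tp A \, p_C - 2 \, p_A\tp B \, p_C
\\&\qquad + 6 \, p_C\tp (A \circ B) \one + 2 \, p_B\tp (A \circ C) \one + 2 \, p_A\tp (B \circ C) \one
\\&\qquad - 2 \, \one\tp (p_A \circ p_B \circ p_C) - 4 \, \one\tp (A \circ B \circ C) \one + 2 \tr(ABC)
.\end{align*}
Evaluating the trace directly would take a matrix multiplication.
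However, the last line is symmetric in $A, B, C$, and \eqref{eq:Gamma} only calls for a difference in which $B$ and $C$ are exchanged.
That line therefore cancels.

\subsection{Final direction estimator}

Let $\bH$ be the $n \times n$ matrix of the $h_{ij}$, with its diagonal set to zero,
and put $p := \bH \one$ and $s := \one\tp \bH \one$.
The differences $\Delta_i := T_i(\bH, \bH, \dH) - T_i(\bH, \dH, \bH)$ reduce to
\begin{align*}
  \Delta_4 &= \dot s \norm{\bH}_F^2 - s \inner{\bH}{\dH}_F
     - 4 \, \dot p\tp (\bH \circ \bH) \one + 4 \, p\tp (\bH \circ \dH) \one,
\\
  \Delta_5 &= \dot s \norm{p}^2 - s \, p\tp \dot p + 2 \, p\tp \dH p - 2 \, p\tp \bH \dot p - \Delta_4
.\end{align*}
By \eqref{eq:Gamma}, an unbiased estimator of $\Gamma$ is
\begin{equation} \label{eq:final-est}
  \hat\Gamma := \frac{4(m-2)}{(m)_2 (n)_5} \, \Delta_5 + \frac{2}{(m)_2 (n)_4} \, \Delta_4
.\end{equation}
This is linear in $\dH$, with coefficients that can be computed from $\bH$ in $O(n^2)$ time.
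A single backward pass through $\bH$ thus yields it for all coordinates of $\theta$.

To see that five samples are needed, take the kernel $k_\theta(u,u') = u_1 u_1' + \theta u_2 u_2'$ on $\{0, \pm e_1, \pm e_2\} \subset \R^2$, at $\theta = 1$.
Let $\PY$ be the point mass at the origin.
Let $\PX$ give mass $(y_i \pm x_i)/2$ to $\pm e_i$ and the rest to the origin, where $0 < x_i < y_i$ and $y_1 + y_2 < 1$.
Applying \eqref{eq:linear} to the features $(u_1, \sqrt\theta u_2)$ gives
$M = x_1^2 + \theta x_2^2$ and $W = (a x_1^2 y_1 + b y_1^2) + \theta^2 (a x_2^2 y_2 + b y_2^2)$. Hence
\begin{align*}
  \Gamma
  &= x_2^2 (a x_1^2 y_1 + b y_1^2) - x_1^2 (a x_2^2 y_2 + b y_2^2)
\\&= b x_2^2 \Big( y_1 + \frac{a x_1^2}{2b} \Big)^2
   - b x_1^2 \Big( y_2 + \frac{a x_2^2}{2b} \Big)^2
   + \frac{a^2}{4b} x_1^2 x_2^2 (x_2^2 - x_1^2)
.\end{align*}
This polynomial has degree five, and has the form in Lemma~\ref{lem:conic}.
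Where $x_1 = x_2$ and $y_1 = y_2$, it vanishes and has $\partial \Gamma / \partial y_1 > 0$.
The mean $E$ of any minibatch statistic is a polynomial of degree at most $n$ in these four parameters.
If $E \Gamma \ge 0$ throughout, then $\Gamma$ divides $E$, which for $n \le 4$ forces $E = 0$.
We conclude as follows.

\begin{theorem} \label{thm:direction}
Let $3 \le m < \infty$.
For $n \ge 5$, the estimator \eqref{eq:final-est} is unbiased for $V_m^{3/2} \dot J_m$, and takes $O(n^2)$ operations given $\bH$ and $\dH$.
For $n \le 4$, no minibatch statistic has a mean with the same sign as $\dot J_m$ throughout the example above:
if its mean never has the opposite sign there, then its mean is identically zero there.
\end{theorem}

\begin{thebibliography}{99}

\bibitem[Bi\'nkowski et~al.(2018)]{binkowski}
M.~Bi\'nkowski, D.~J. Sutherland, M.~Arbel and A.~Gretton (2018).
Demystifying MMD GANs. \emph{ICLR}.

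\bibitem[Casalaina-Martin et~al.(2017)]{cfmw}
S.~Casalaina-Martin, R.~Frongillo, T.~Morgan and B.~Waggoner (2017).
Multi-observation elicitation. \emph{COLT}. arXiv:1706.01394.

\bibitem[Deka and Sutherland(2023)]{ds}
N.~Deka and D.~J. Sutherland (2023).
MMD-B-Fair: Learning fair representations with statistical testing. \emph{AISTATS}. arXiv:2211.07907.

\bibitem[Gretton et~al.(2012)]{gretton}
A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf and A.~Smola (2012).
A kernel two-sample test. \emph{Journal of Machine Learning Research} 13, 723--773.

\bibitem[Halmos(1946)]{halmos}
P.~R. Halmos (1946).
The theory of unbiased estimation. \emph{Annals of Mathematical Statistics} 17, 34--43.

\bibitem[Hoeffding(1948)]{hoeffding}
W.~Hoeffding (1948).
A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

\bibitem[K\"ubler et~al.(2022)]{kubler}
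J.~M. K\"ubler, V.~Stimper, S.~Buchholz, K.~Muandet and B.~Sch\"olkopf (2022).
AutoML two-sample test. \emph{NeurIPS}. arXiv:2206.08843.

\bibitem[Liu et~al.(2020)]{liu}
F.~Liu, W.~Xu, J.~Lu, G.~Zhang, A.~Gretton and D.~J. Sutherland (2020).
Learning deep kernels for non-parametric two-sample tests. \emph{ICML}. arXiv:2002.09116.

\bibitem[Sturmfels(1996)]{sturmfels}
B.~Sturmfels (1996).
\emph{Gr\"obner Bases and Convex Polytopes}. American Mathematical Society.

\bibitem[Sutherland and Deka(2019)]{sd}
D.~J. Sutherland and N.~Deka (2019, revised 2022).
Unbiased estimators for the variance of MMD estimators. arXiv:1906.02104.

\bibitem[Sutherland et~al.(2017)]{opt-mmd}
D.~J. Sutherland, H.-Y. Tung, H.~Strathmann, S.~De, A.~Ramdas, A.~Smola and A.~Gretton (2017).
Generative models and model criticism via optimized maximum mean discrepancy. \emph{ICLR}. arXiv:1611.04488.

\bibitem[Wei et~al.(2026)]{wei}
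A.~Wei, M.~Jalali and D.~J. Sutherland (2026).
Maximum mean discrepancy with unequal sample sizes via generalized U-statistics.
\emph{Transactions on Machine Learning Research}. arXiv:2512.13997.

\end{thebibliography}

\end{document}
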